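# Finding the K shortest paths and hyperpaths in the presence of cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yen's method ranks the loopless paths of a directed graph, or the hyperpaths of a directed hypergraph, at the price of up to $n$ optimizations per solution, where $n$ is the number of nodes. Nielsen, Pretolani and Andersen removed this factor $n$ for acyclic hypergraphs by means of reoptimization. We study what reoptimization can do when cycles are allowed.

For a directed graph with $m$ arcs and integer weights between $0$ and $C$, we give a Monte Carlo algorithm that finds the exact $K$ shortest loopless paths in $\tilde O(mn+Kn\sqrt m)$ time, where $\tilde O$ hides powers of $\log(nKC)$. Up to such factors, this improves Yen's bound by $\min\{K,\sqrt m\}$. In dense graphs with $K\ge n$, the whole factor $n$ disappears. For hypergraphs with cycles we show that, under the Strong Exponential Time Hypothesis, the time per hyperpath cannot be improved by any polynomial factor, even after polynomial preprocessing.

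*Keywords:* Network programming, K shortest loopless paths, K shortest hyperpaths, Reoptimization, Conditional lower bounds.

## 1 Introduction

A directed hypergraph allows an arc to have several tail nodes, and its hyperpaths play the role that loopless paths play in a directed graph. Gallo, Longo, Pallottino, and Nguyen [6] give the basic theory, and Pretolani [15] uses hyperpaths to represent routing strategies in stochastic time-dependent networks. In both settings, side constraints and second criteria are commonly treated by ranking the solutions by weight; see Eppstein [5] for a survey.

The standard ranking method is due to Yen [23] and Lawler [12]. It solves up to $n$ shortest path problems per path, and so takes $\tilde O(Kmn)$ time in a graph with $n$ nodes and $m$ arcs. Nielsen, Andersen, and Pretolani [13] extended it to hypergraphs of size $\kappa$, where it takes $\tilde O(Kn\kappa)$ time for the sum and distance weighting functions. Nielsen, Pretolani, and Andersen [14] then used reoptimization to obtain $O(K\kappa)$ for *acyclic* hypergraphs. Acyclicity is essential to their argument, since it ensures that the fixed part of a solution does not affect the best way to complete it.

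With cycles, the factor $n$ has persisted even for ordinary directed graphs. Gotthilf and Lewenstein [7] obtained $O(K(mn+n^2\log\log n))$. Larger gains are known in restricted settings. Katoh, Ibaraki, and Mine [10] need $\tilde O(Km)$ time for undirected graphs, and Roditty and Zwick [16] need $\tilde O(Km\sqrt n)$ randomized time for unweighted directed graphs. Vassilevska Williams [18] uses fast matrix multiplication for small integer weights, and Bernstein [2] finds $(1+\varepsilon)$-approximate solutions in nearly linear time per path. The second shortest loopless path is already equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams and Williams [19]). To our knowledge, all previous exact bounds for general directed graphs charge the cost of such a computation to each of the $K$ paths.

We show that this cost can be shared. For directed graphs with integer weights in $[0,C]$, we find the $K$ shortest loopless paths with high probability in
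$$\tilde O\big(mn+Kn\sqrt m\big)$$
time, where $\tilde O$ hides powers of $\log(nKC)$ (Theorem 6). Thus the first $\sqrt m$ paths are found within Yen's bound for the second one, up to logarithmic factors. For dense graphs, $Kn^3$ becomes $n^3+Kn^2$. There is no gain for constant $K$.

We also show that the improvement does not extend to hypergraphs. Under the Strong Exponential Time Hypothesis, no algorithm lists $K$ hyperpaths of a hypergraph with cycles in $O(\kappa^c+K(n\kappa)^{1-\varepsilon})$ time, for any constants $c$ and $\varepsilon>0$ (Theorem 7). This holds even if the hyperpaths may be listed in any order, a problem studied by Kurita and Mann [11].

The algorithm rests on two observations. First, to decide whether a part of a known path has any further deviation below a given weight, it suffices to delete a few marked nodes before it. These sets of deleted nodes change slowly across the branching tree, so the tests can be carried out together. Second, every deviation that is hard to detect uses more than half of the remaining slack, so few rounds of tests are needed.

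Several ingredients are known. The search over a weight threshold follows Carlyle and Wood [3], and approximating detours by halving a path follows Bernstein [2]. Recursion on a known sequence of updates was used by Eppstein [4]. We use the node sampling of Ullman and Yannakakis [17], the random subgraphs of Weimann and Yuster [21], and pairs of paths with distinct first arcs as in Agarwal and Ramachandran [1]. The closest work on sharing computations among failure sets concerns replacement paths for a fixed number of failures; see Vassilevska Williams, Woldeghebriel, and Xu [20] and the shortcut graphs of Harada and Terao [8].

Section 2 contains definitions and the reoptimization results. Section 3 applies them to loopless paths, and Section 4 proves the lower bound for hyperpaths. Section 5 concludes.

## 2 Directed hypergraphs and graphs

A *directed hypergraph* $\mathcal H=(\mathcal V,\mathcal E)$ has $n$ nodes and $m$ hyperarcs. Each hyperarc $e$ has a nonempty *tail* $T(e)\subset\mathcal V$ and a *head* $h(e)\in\mathcal V\setminus T(e)$, and we write it $T(e)\to h(e)$. The *size* of $\mathcal H$ is $\kappa=\sum_e(|T(e)|+1)$. The *forward star* $FS(v)$ consists of the hyperarcs with $v$ in the tail. We fix two distinct nodes $s$ and $t$.

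### 2.1 Hyperpaths and loopless paths

**Definition 1** An *$s$-$t$ hyperpath* consists of a set of nodes containing $s$ and $t$, and a *predecessor* hyperarc with head $v$ for each of its nodes $v\ne s$, such that

1. its nodes other than $t$ are exactly the tail nodes of the predecessors;
2. its nodes have a *valid ordering*, in which the tail nodes of each predecessor come before its head.

If every tail is a single node, $\mathcal H$ is a directed graph and its hyperpaths are the loopless paths. The sum and distance functions of [6] then both give the usual weight of a path.

Until Section 4 we consider a directed graph $G=(V,E)$ without parallel arcs, with integer weights $0\le w(e)\le C$, where $C\ge1$. We discard isolated nodes, so $n\le 2m$. A *walk* may repeat nodes, while a *path* may not. The weight of a walk $Q$ is $W(Q)$ and its node set is $V(Q)$. Removing the loops of a walk gives a path with the same ends that uses a subset of its arcs.

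### 2.2 Link tables

Let $B_1,\dots,B_N$ be subsets of $V\setminus\{t\}$ such that consecutive sets differ in at most one node. A *query* is a triple $(i,x,e)$ with $x\notin B_i\cup\{t\}$ and $e\in FS(x)$. Its answer is
$$\delta(B_i,x,e)=\text{the minimum weight of an $x$-$t$ path in } G-B_i-e .$$

The *length* of a walk is the pair (weight, number of arcs). Lengths are compared lexicographically. For each query with a finite answer, fix an $x$-$t$ path of minimum length in $G-B_i-e$ and call it the *target* of the query. Targets are used only in the analysis.

**Definition 2** A *splitting* for a set $I$ of indices is a partition of $V$ into *dead* nodes, *terminals* and *free* nodes. Node $t$ must be a terminal, each dead node must lie in every $B_i$ with $i\in I$, and each free node must lie in none of them. A *link* is a walk with at least one arc and no dead nodes, all of whose inner nodes are free.

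Cutting the target of a query with $i\in I$ at its inner terminals divides it into links, which we call its *pieces*.

**Definition 3** A *link table* with bound $b$ has the following entries. Any entry may be undefined, in which case its length is infinite.

1. For distinct terminals $u,v$ and each node $x$, the entry $R(u,v,x)$ is a $u$-$v$ link that has at most $b$ arcs and does not contain $x$.
2. For each node $x\neq t$ that is not dead, each terminal $v\ne x$ and each $e\in FS(x)$, the entry $F(x,v,e)$ is an $x$-$v$ link that does not begin with $e$ and does not return to $x$.

Consider the target of $(i,x,e)$, $i\in I$. Its first piece, ending at $v$, *corresponds* to $F(x,v,e)$. A later piece from $u$ to $v$ corresponds to $R(u,v,x)$. The table is *exact* if every piece has the same length as its corresponding entry.

Replacing a piece by its entry gives an $x$-$t$ walk in $G-B_i-e$. Hence in any link table
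$$\text{an entry is never shorter than a piece corresponding to it.}\tag{1}$$

Tables are stored in a compact form. For a pair $(u,v)$ we store one *default* link $M$, and a separate value $R(u,v,x)$ for each $x\in V(M)$. For all other $x$, $R(u,v,x)=M$. Likewise, for a pair $(x,v)$ we store a default link, and a separate value $F(x,v,e)$ for its first arc $e$. If a pair has no default link, all its entries are undefined.

A link is stored with its length and first arc, either explicitly or by pointers to two links of which it is the concatenation. Thus an entry is found in $O(\log n)$ time, and the nodes of an $R$-entry are listed in $O(b)$ time.

**Theorem 1** *Suppose we have an exact table with bound $b$ for a splitting for $I$ with terminal set $U$. Let $z\ne t$ be a terminal that lies in no $B_i$, $i\in I$. Assume that every piece has at most $b$ arcs once $z$ is declared free. Then an exact table with bound $b$ for the new splitting can be computed in $O((|U|^2b+n|U|)\log n)$ time.*

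**Proof** Let $\circ$ denote concatenation, and let $\min$ select the shorter link. For the remaining terminals put
$$R'(u,v,x)=\min\{R(u,v,x),\;R(u,z,x)\circ R(z,v,x)\},\tag{2}$$
$$F'(x,v,e)=\min\{F(x,v,e),\;F(x,z,e)\circ R(z,v,x)\}.\tag{3}$$
The concatenation in (2) is ignored if it has more than $b$ arcs, and the one in (3) is ignored if $x=z$. These entries satisfy Definition 3 for the new splitting.

A new piece is either an old piece or the concatenation of two old pieces meeting at $z$. In the first case, its old entry is a candidate in (2) or (3). In the second case, the concatenation of the two old entries has the same length as the new piece. In particular it has at most $b$ arcs, so it is a candidate. By (1), the new table is exact.

It remains to restore the compact form. For fixed $u,v$, the value (2) is the same for all $x$ outside the three default links involved, so only $O(b)$ values need be computed. Take the shortest, $M$, as the new default. Keep the value (2) for $x\in V(M)$, and use $M$ for all other $x$. This respects Definition 3 and makes no entry longer, so exactness is preserved by (1).

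For fixed $x,v$, the value (3) is the same for all but at most two arcs $e$. Again take the shortest value as the default, and keep the value (3) for its first arc. The time bound follows. ■

### 2.3 Reoptimization along a sequence of deletions

We now show that about $\sqrt m$ consecutive sets $B_i$ can be processed for the price of $n$ shortest path computations, up to logarithmic factors.

**Theorem 2** *Let $B_1,\dots,B_N\subseteq V\setminus\{t\}$ be given in advance, with consecutive sets differing in at most one node, and let $0<\eta<1$. In*
$$(mn+Nn\sqrt m)\,\log^{O(1)}(nN/\eta)$$
*time we can build a structure that answers each query in constant time. With probability at least $1-\eta$, all its answers are correct.*

**Proof** Put $\lambda=\lceil\ln(3Nn^4/\eta)\rceil$. In this proof $\tilde O$ hides powers of $\lambda$. Let $r$ satisfy $2^r\le\sqrt m<2^{r+1}$, and note that $2^r\le n$.

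*Sampling.* Give the nodes independent uniform labels from $\{1,\dots,n\}$. For $-1\le k\le r$, let $Z_k$ be the set of nodes with label at most $2^k$, and put $b_k=\lceil\lambda n/2^k\rceil$. Thus $\emptyset=Z_{-1}\subseteq Z_0\subseteq\dots\subseteq Z_r$. We need the following for every $k$:
$$|Z_k|\le6\lambda2^k,\quad\text{and any $b_k$ consecutive nodes of a target include a node of $Z_k$.}\tag{4}$$

For $k=-1$ this holds because $b_{-1}>n$. For $k\ge0$, a given set of $b_k$ nodes misses $Z_k$ with probability at most $\exp(-\lambda)$. There are at most $Nn^2$ targets, and hence at most $Nn^4$ choices of a target, a starting position and $k$. By the Chernoff bound, each size condition also fails with probability at most $\exp(-\lambda)$. So (4) fails with probability at most $2\eta/3$. We abort if a size condition fails, and from now on assume (4).

*The splittings.* Repeat the last set until the length of the sequence is a multiple of $2^r$. Divide the indices into intervals of $2^r$ elements, which have *level* $r$. An interval of level $k\ge1$ has its two halves as children, of level $k-1$. An interval of level $0$ has a copy of itself as its only child, of level $-1$.

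For an interval $I$ of level $k$, define the dead nodes and the terminals by
$$D_I=\bigcap_{i\in I}B_i,\qquad U_I=\Big(\{t\}\cup Z_k\cup\bigcup_{i\in I}B_i\Big)\setminus D_I .$$
Fewer than $|I|$ nodes belong to some but not all of the sets $B_i$, $i\in I$. Hence $|U_I|=\tilde O(2^k)$. A target with index in $I$ has no dead nodes, so all its nodes in $Z_k$ are terminals. By (4), its pieces have at most $b_k$ arcs. We construct an exact table with bound $b_k$ for every interval.

*Intervals of level $r$.* Write $b=b_r$ and $U=U_I$, so that $b|U|=\tilde O(n)$. Shortest links from a given node are found by one run of Dijkstra's algorithm, in which only that node and the free nodes are expanded.

To obtain the $F$-entries of $x$, number the arcs of $FS(x)$ in binary. For each bit position and bit value, find shortest links from $x$ in the graph where only the matching arcs of $FS(x)$ are kept. Any arc $e'\ne e$ is kept in some run in which $e$ is not. So for each $v$ and $e$, the results include a shortest possible choice of $F(x,v,e)$. We store the shortest result and the shortest result with a different first arc. Over all $x$, this takes $\tilde O(mn)$ time.

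To obtain the $R$-entries, perform $3\lambda b$ independent trials. In each trial, delete every free node with probability $1/b$, find shortest links between all pairs of terminals, and retain those with at most $b$ arcs. Let $R(u,v,x)$ be a shortest retained $u$-$v$ link that avoids $x$, taking a shortest retained link as the default.

Consider a piece corresponding to $R(u,v,x)$. Call a trial *good* if it deletes no inner node of the piece and, in case $x$ is free, deletes $x$. A trial is good with probability at least $b^{-1}(1-1/b)^{b-1}\ge1/(3b)$. A good trial finds a link that avoids $x$ and is no longer than the piece. By the replacement argument for (1), the two lengths are equal, so this link is retained. There are at most $Nn^3$ pieces over all intervals of level $r$. All these tables are therefore exact, except with probability $Nn^3\exp(-\lambda)\le\eta/3$.

For one interval, the trials use $\tilde O(b|U|)=\tilde O(n)$ runs of Dijkstra's algorithm. Listing the retained links and building the compact form takes $\tilde O(b^2)$ time per pair of terminals. The total is $\tilde O(mn+n^2)=\tilde O(mn)$.

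*Lower levels.* Let $J$ be a child of an interval $I$ of level $k$. Then $U_J\subseteq U_I$ and $D_J\setminus D_I\subseteq U_I$. Copy the table of $I$, raise its bound to $b_{k-1}$, declare the nodes of $D_J$ dead, and drop the entries that start or end at them. The result is exact for $J$, since the targets of $J$ avoid $D_J$.

Now apply Theorem 1 to the nodes of $U_I\setminus(U_J\cup D_J)$, one at a time. These nodes lie in no $B_i$ with $i\in J$. The terminals always include $U_J$, so all pieces have at most $b_{k-1}$ arcs. We obtain an exact table for the splitting of $J$.

There are $\tilde O(2^k)$ applications, each taking $\tilde O(n2^k)$ time. An interval of level $r$ has $2^{r-k}$ descendants of level $k\geq 0$, so all the work below it takes
$$\sum_{k=0}^{r}2^{r-k}\,\tilde O(n4^k)=\tilde O(n4^r)=\tilde O(mn)$$
time. There are $O(1+N/\sqrt m)$ intervals of level $r$, which gives the stated bound.

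At level $-1$ the interval is a single index $i$, and $t$ is the only terminal. Each target is one piece, so $F(x,t,e)$ has weight $\delta(B_i,x,e)$. If that value is infinite, the entry is necessarily undefined. We keep two weights and one arc for each $i$ and $x$. ■

## 3 Finding the K shortest loopless paths

Fix an integer $\tau\ge0$, and call an $s$-$t$ path *admissible* if its weight is at most $\tau$. We first develop a procedure that returns $K$ admissible paths, or all of them if there are fewer.

A *prefix* is an initial part of an admissible path. Its *slack* is
$$\sigma(\rho)=\tau-\min\{W(P): P\text{ is an $s$-$t$ path extending }\rho\}.$$
The slack is an integer in $[0,\tau]$, and it does not increase when $\rho$ is extended.

### 3.1 The branching tree

The prefixes of the paths found so far form a *branching tree* with root $(s)$, in which a child extends its parent by one arc. Some prefixes are *marked*. These always include the root, the leaves and all prefixes with more than one child. Initially the tree holds one shortest path.

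An admissible path that is not in the tree is *missing*. Its *exit* is its longest prefix in the tree.

**Branching Operation 1** *Given a missing path $S$, let $\rho$ be its exit and $v$ the next node of $S$. Add to the tree the path formed by $\rho$, the arc to $v$, and a shortest $v$-$t$ path in $G-V(\rho)$. Mark $\rho$ and the new leaf.*

The added path is new. It is admissible because it is no heavier than $S$. It is also a lightest extension of each of its new prefixes, so the following property is maintained:
$$\text{for every prefix in the tree, a lightest $s$-$t$ path extending it is in the tree.}\tag{5}$$

A *segment* is a downward sequence $\rho_0,\rho_1,\dots,\rho_\ell$ in the tree, with $\ell\ge2$, in which $\rho_0$ and $\rho_\ell$ are marked and the *inner* prefixes $\rho_1,\dots,\rho_{\ell-1}$ are not. Every unmarked prefix is inner in exactly one segment. When a segment is given, we write $p_j$ for the last node of $\rho_j$, and put
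$$e_j=(p_j,p_{j+1})\quad(1\le j<\ell),\qquad G_0=G-V(\rho_0).$$

An admissible path *leaves* the segment if it extends $\rho_1$ but not $\rho_\ell$. These are exactly the missing paths whose exit is an inner prefix of the segment.

We use the following construction twice. Suppose a $p_1$-$t$ walk in $G_0$ omits some $e_j$ and has weight at most $\tau-W(\rho_1)$. Removing its loops and appending it to $\rho_1$ gives an admissible path that leaves the segment.

**Definition 4** The tree is *stable* if the following conditions hold.

1. No marked prefix is the exit of a missing path.
2. For each segment, every admissible path extending $\rho_1$ contains $p_\ell$.
3. For each segment, every admissible path leaving it has weight greater than $\tau-\sigma(\rho_1)/2$.

A stable tree can still have missing paths. The advantage of stability is that it can be reached cheaply.

**Theorem 3** *Given a marked prefix, in $\tilde O(m)$ time we can either confirm condition 1 for it or find a missing path with that exit. Given a segment, in $\tilde O(m)$ time we can either confirm conditions 2 and 3 for it or find an admissible path that leaves it.*

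**Proof** A leaf is never an exit. For any other marked prefix $\rho$, with last node $x$, delete the nodes $V(\rho)\setminus\{x\}$ and the arcs leading to the children of $\rho$. A shortest $x$-$t$ path in the remaining graph decides condition 1.

Now consider a segment. Condition 2 is immediate if $p_\ell=t$. Otherwise it is decided by a shortest $p_1$-$t$ path in $G_0-p_\ell$, and a path violating it leaves the segment. Assume that condition 2 holds, and write $\sigma=\sigma(\rho_1)$.

Let $d(v)$ be the distance from $v$ to $t$ in $G_0$, and discard the nodes where it is infinite. Give each arc $(u,v)$ the *reduced weight* $w(u,v)+d(v)-d(u)\ge0$. An $s$-$t$ path extending $\rho_1$ has weight $\tau-\sigma$ plus the reduced weight of its part from $p_1$. By (5), the tree contains such a path $P$ whose reduced weight from $p_1$ is zero. Since each inner prefix has only one child, $P$ extends $\rho_\ell$.

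Let $G'=G_0-\{e_1,\dots,e_{\ell-1}\}$. A *bypass* is a walk in $G'$ from $p_i$ to $p_{i'}$ with $1\le i<i'\le\ell$. It is *cheap* if its reduced weight is at most $\sigma/2$. We need two facts.

(a) A bypass of reduced weight at most $\sigma$ yields an admissible path leaving the segment. Indeed, follow $P$ from $p_1$ to $p_i$, then the bypass, and then $P$ from $p_{i'}$ to $t$. This walk omits $e_i$, so the construction above applies.

(b) If condition 3 fails, there is a cheap bypass. Let $S$ violate the condition and have exit $\rho_i$. By condition 2, $S$ contains $p_\ell$. The part of $S$ from $p_i$ to its first subsequent node in $\{p_{i+1},\dots,p_\ell\}$ uses none of the arcs $e_j$, and has reduced weight at most $\sigma/2$.

It therefore suffices to find a bypass as in (a), or to show that none is cheap. We do this recursively. A call receives a range $p_\alpha,\dots,p_\beta$ and a node set $X$ containing this range and every cheap bypass with both ends in it. The first call has the range $p_1,\dots,p_\ell$ and all nodes of $G'$. If $\alpha=\beta$, there is nothing to do. Otherwise let $j=\lfloor(\alpha+\beta)/2\rfloor$. Using reduced weights in the subgraph of $G'$ induced by $X$, compute
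$$X_1=\{v:\ \text{the distance from }\{p_\alpha,\dots,p_j\}\text{ to }v\text{ is at most }\sigma/2\},$$
$$X_2=\{v:\ \text{the distance from }v\text{ to }\{p_{j+1},\dots,p_\beta\}\text{ is at most }\sigma/2\}.$$

If the sets intersect, we have a bypass of reduced weight at most $\sigma$, and we stop. Otherwise no cheap bypass runs from the first half of the range to the second. Every cheap bypass within the first half lies in $X_1$, and every cheap bypass within the second half lies in $X_2$. We recurse on the two halves with these sets.

The node sets at each depth of the recursion are disjoint, so each depth takes $O(m\log n)$ time. There are $O(\log n)$ depths. ■

### 3.2 Detecting the remaining paths

For a marked prefix $\rho$ that is not a leaf, let $B(\rho)$ consist of the last nodes of the marked prefixes of $\rho$, including $\rho$ itself. In a stable tree, deleting these nodes serves the same purpose as deleting all of $V(\rho)$.

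**Theorem 4** *In a stable tree, some admissible path leaves a given segment if and only if*
$$W(\rho_j)+\delta\big(B(\rho_0),p_j,e_j\big)\le\tau\quad\text{for some }1\le j<\ell .\tag{6}$$
*Given such a $j$, an admissible path leaving the segment can be found in $\tilde O(m)$ time.*

**Proof** If a missing path has exit $\rho_j$, its part from $p_j$ avoids $B(\rho_0)$ and $e_j$. This gives (6).

Conversely, let $Q$ be a $p_j$-$t$ path in $G-B(\rho_0)-e_j$ with $W(\rho_j)+W(Q)\le\tau$. We claim that $Q$ avoids $V(\rho_0)$. Otherwise let $z$ be the last node of $Q$ in $V(\rho_0)$, and let $\rho'$ be the prefix of $\rho_0$ ending at $z$. Since $z\notin B(\rho_0)$, the prefix $\rho'$ is inner in an earlier segment. The last node $c$ of that segment belongs to $B(\rho_0)$ and comes after $z$ on $\rho_0$.

Append to $\rho'$ the part of $Q$ from $z$. By the choice of $z$, the result is a path. Its weight is at most $W(\rho_j)+W(Q)\le\tau$. It extends $\rho'$ and avoids $c$, which contradicts condition 2 for the earlier segment. This proves the claim.

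Hence $p_1,\dots,p_j$ followed by $Q$ is a walk in $G_0-e_j$ of weight at most $\tau-W(\rho_1)$. A shortest $p_1$-$t$ path in $G_0-e_j$, appended to $\rho_1$, is therefore admissible and leaves the segment. ■

Traverse the marked prefixes other than leaves in depth-first order, recording $B(\rho)$ at every visit, including returns. Consecutive sets differ in one node, however long the segments are. Thus a single application of Theorem 2 evaluates (6) for the whole tree.

### 3.3 The algorithm

Procedure *listPaths* is shown in Figure 1. It stops and returns its paths as soon as the tree has $K$ leaves. It uses two subprocedures.

*stabilize*(): Apply Theorem 3 to any marked prefix or segment that has not yet been confirmed. Whenever a missing path is found, apply Branching Operation 1 to it. Continue until all marked prefixes and segments are confirmed.

*openSegments*(): Return the segments satisfying (6), each with a suitable index $j$. They are found by Theorem 2, with fresh random choices at each call.

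```
 1  procedure listPaths(τ, K)
 2    if (no s-t path has weight ≤ τ) then return the empty set;
 3    let the tree hold one shortest path; mark its root and its leaf;
 4    repeat
 5      stabilize();
 6      A := openSegments();
 7      for (each segment in A) do
 8        find an admissible path S leaving it (Theorem 4);
 9        mark its middle inner prefix;
10        apply Branching Operation 1 to S;
11      end for
12    until (A is empty);
13    return the paths in the tree;
14  end procedure
```

Figure 1: Listing up to $K$ paths of weight at most $\tau$.

A confirmation never has to be repeated. Conditions 2 and 3 depend only on the segment and on $\tau$. Condition 1 says that all extensions of the prefix by one arc that are themselves prefixes belong to the tree, and this remains true as the tree grows. Hence the tree is stable at line 6. Distinct segments have disjoint inner prefixes, so the iterations of lines 8–10 do not interfere with one another.

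Call an execution of lines 5–11 a *round*.

**Theorem 5** *Assume that all calls of* openSegments *are correct. Then* listPaths *returns $K$ admissible paths, or all of them if there are fewer, after $O(\log n\,\log(\tau+2))$ rounds.*

**Proof** Suppose $A$ is empty. By Theorem 4, no missing path has an unmarked exit, and by condition 1 none has a marked exit. So all admissible paths have been found.

To bound the number of rounds, fix an admissible path $S$ and observe its exit at each execution of line 6, as long as $S$ is missing. By condition 1, this exit $\rho$ is inner in some segment, and by Theorem 4 the segment belongs to $A$. If the segment has $q$ inner prefixes, line 9 leaves at most $\lfloor q/2\rfloor$ in either part. Since $q<n$, the same exit is observed at most $\log_2n+1$ times.

Let $\rho^+$ be the prefix of $S$ that extends $\rho$ by one arc. Every admissible path extending $\rho^+$ leaves the segment, so condition 3 gives $\sigma(\rho^+)<\sigma(\rho_1)/2$. By (5), a lightest extension of $\rho_1$ also extends $\rho$, so $\sigma(\rho_1)=\sigma(\rho)$. Consequently
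$$0\le\sigma(\rho^+)<\sigma(\rho)/2 .$$

Every later exit of $S$, different from $\rho$, equals or extends $\rho^+$. The slacks of the successive distinct exits are thus positive integers, at most $\tau$, and each is less than half the previous one. There are $O(\log(\tau+2))$ of them.

This bound holds for every $S$. After $O(\log n\log(\tau+2))$ rounds, either the procedure has stopped with $K$ paths or no path is missing. ■

We can now prove the main result.

**Theorem 6** *Let $G$ be a directed graph with $n$ nodes, $m$ arcs and integer weights in $[0,C]$. For every constant $c$, a Monte Carlo algorithm lists the $K$ shortest loopless $s$-$t$ paths in nondecreasing order of weight, or all such paths if there are fewer, in*
$$\big(mn+Kn\sqrt m\big)\log^{O(1)}(nKC)$$
*time. Its error probability is at most $(nK)^{-c}$.*

**Proof** Consider one run of *listPaths* in which all calls of *openSegments* are correct. Branching Operation 1 is applied fewer than $K$ times. Each application, together with the mark on line 9 that may precede it, creates $O(1)$ marked prefixes and segments. Each use of Theorem 3 either confirms one of these objects or leads to a branching operation. Hence *stabilize* and lines 8–10 take $\tilde O(Km)$ time over the entire run. This is $\tilde O(Kn\sqrt m)$, since $m\le n^2$.

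The tree has $O(K)$ marked prefixes and at most $Kn$ prefixes. Each call of *openSegments* therefore applies Theorem 2 with $N=O(K)$ and asks at most $Kn$ queries. By Theorem 5, the run takes $\tilde O(mn+Kn\sqrt m)$ time for any $\tau\le nC$.

First run *listPaths*$(nC,K)$. If it returns fewer than $K$ paths, these are all the $s$-$t$ paths. Otherwise use binary search to find the least $\tau^*$ for which $K$ paths are returned. The run for $\tau^*-1$ returns all paths of weight less than $\tau^*$, say $K'<K$ of them; take $K'=0$ if $\tau^*=0$. The run for $\tau^*$ returns at least $K-K'$ paths of weight exactly $\tau^*$. We add $K-K'$ of these and sort.

In all there are $O(\log n\log^2(nC))$ calls of *openSegments*. Choose $\eta$ to be $(nK)^{-c}$ divided by this number. Each call uses fresh random choices, so all are correct with probability at least $1-(nK)^{-c}$. A run that exceeds the time bound is aborted. ■

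**Corollary 1** *Under the assumptions of Theorem 6, the $K$ shortest loopless paths are found with high probability in $\tilde O(n^3+Kn^2)$ time, and in $\tilde O(mn)$ time if $K\le\sqrt m$.*

## 4 Finding the K shortest hyperpaths

In sparse graphs, Theorem 6 reduces the amortized time per path from about $n^2$ to about $n^{3/2}$ once $K\geq\sqrt n$. We now show that a second tail node is likely to rule out any such gain.

The *Strong Exponential Time Hypothesis* (SETH) originates with Impagliazzo and Paturi [9]. We use its randomized form: for every $\gamma>0$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas with $N$ variables in $O(2^{(1-\gamma)N})$ time. The reduction lists the assignments to groups of variables, as in Williams [22].

**Theorem 7** *Assume SETH, and let $c\ge1$ and $0<\varepsilon<1$ be constants. No bounded-error algorithm, given a directed hypergraph and $K$, lists $K$ distinct $s$-$t$ hyperpaths, or all of them if there are fewer, in*
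$$O\big(\kappa^c+K(n\kappa)^{1-\varepsilon}\big)$$
*time. This holds even if all weights are zero and every tail has at most two nodes.*

**Proof** Take a $k$-CNF formula with $N$ variables and no repeated clauses. Put $N_1=\lfloor N/(2c+2)\rfloor$ and $N_0=N-2N_1$. Divide the variables into a group $x_1,\dots,x_{N_0}$ and two groups of $N_1$ variables each. The letters $y$ and $z$ range over the assignments to the second and third group. A partial assignment *satisfies* a clause if it makes one of its literals true.

The hypergraph has nodes $s$, $o$ and $t=a_1,a_2,\dots,a_{N_0+1}$. It also has a node for each of the literals $x_i$ and $\bar x_i$, a node $u_y$ for each $y$, and a node $v_\Gamma$ for each clause $\Gamma$. Its hyperarcs are the following, with duplicates omitted.

1. For each $i$ and each $L\in\{x_i,\bar x_i\}$: the arcs $L\to a_i$, $\;s\to L$ and $a_{i+1}\to L$.
2. The hyperarc $\{u_y:\text{all }y\}\to a_{N_0+1}$.
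3. For each $y$: the arcs $s\to u_y$ and $o\to u_y$.
4. For each $z$: the hyperarc $\{s\}\cup\{v_\Gamma: z\text{ does not satisfy }\Gamma\}\to o$.
5. For each clause $\Gamma$: the hyperarc $\{s\}\cup\{u_y: y\text{ does not satisfy }\Gamma\}\to v_\Gamma$, and an arc $L\to v_\Gamma$ for each literal $L$ of $\Gamma$ from the first group.

Following predecessors from $t$ in a hyperpath gives a chain $a_1,L_1,a_2,L_2,\dots$, with $L_i\in\{x_i,\bar x_i\}$. If some $L_i$ has predecessor $s\to L_i$, this chain and $s$ form the whole hyperpath. There are $2^i$ hyperpaths of this kind for each $i$. Otherwise the chain reaches $a_{N_0+1}$, and we call it *complete*. Each complete chain belongs to exactly one hyperpath avoiding $o$. The number of hyperpaths avoiding $o$ is therefore
$$K_0=\sum_{i=1}^{N_0}2^i+2^{N_0}=3\cdot2^{N_0}-2 .$$
We claim that a hyperpath containing $o$ exists if and only if the formula is satisfiable.

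Suppose $(x,y,z)$ is a satisfying assignment. Take the complete chain through the literals that are *false* under $x$. Use $o\to u_y$, and $s\to u_{y'}$ for all $y'\ne y$. Give $o$ the hyperarc of $z$. Each clause $\Gamma$ not satisfied by $z$ is satisfied by $y$ or by a true literal $L$ of the first group. In the former case use the first hyperarc in item 5, whose tail omits $u_y$. In the latter case use $L\to v_\Gamma$ and $s\to L$. A valid ordering is given by $s$, the true literals used, the nodes $u_{y'}$ with $y'\neq y$, the clause nodes used, $o$, $u_y$, and finally the chain from $a_{N_0+1}$ to $t$.

Conversely, suppose a hyperpath contains $o$. Its chain is then complete. Let $x$ be the assignment that makes the literals on the chain false. Node $o$ is in the tail of some predecessor, which must be an arc $o\to u_y$. In a valid ordering, $o$ therefore comes before $u_y$ and before every node of the chain. Let the predecessor of $o$ be the hyperarc of $z$, and let $\Gamma$ be a clause not satisfied by $z$. Then $v_\Gamma$ comes before $o$, so the tail of its predecessor contains neither $u_y$ nor a literal on the chain. By item 5, either $y$ or $x$ satisfies $\Gamma$. This proves the claim.

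Replace each hyperarc with $d\ge3$ tail nodes by a series of $d-1$ hyperarcs with two tail nodes, through $d-2$ new nodes that each have a single entering hyperarc. This preserves the number of hyperpaths. For fixed $k$, the resulting $n$ and $\kappa$, and the time to build the hypergraph, are at most $2^{N_1}N^{O(1)}$.

Asking for $K=K_0+1$ hyperpaths now decides satisfiability. An algorithm as in the statement would do so in time
$$\big(2^{cN_1}+2^{N_0+2(1-\varepsilon)N_1}\big)N^{O(1)}\le\big(2^{N/2}+2^{(1-\varepsilon/(c+1))N}\big)N^{O(1)} .$$
The saving in the exponent does not depend on $k$, which contradicts SETH. ■

Since all weights are zero, Theorem 7 applies to both the sum and the distance function. For these functions it matches the $\tilde O(n\kappa)$ time per hyperpath of [13].

## 5 Conclusion

We have examined whether the gain from reoptimization obtained in [14] survives when cycles are allowed. For directed graphs with nonnegative integer weights it does, in amortized form: a Monte Carlo algorithm finds the $K$ shortest loopless paths in $\tilde O(mn+Kn\sqrt m)$ time. For dense graphs and $K\ge n$, this removes the full factor $n$ from Yen's bound, up to logarithmic factors. For hypergraphs with cycles, SETH implies that the factor must remain.

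Three questions about graphs are left open. The number of rounds depends on $\log C$, so our bound does not cover arbitrary real weights. Theorem 2 is the only randomized step, and we do not know a deterministic version with the same bound. Finally, we do not know whether $\tilde O(mn+Km)$ time is possible in sparse graphs.
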